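# A SHORT PROOF OF THE SPHERICAL-RADIAL GRADIENT FORMULA FOR GAUSSIAN PROBABILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij and Henrion showed that the probability function $\varphi(x)=\mathbb P(g(x,\xi)\le 0)$ of a centered Gaussian vector $\xi$ is continuously differentiable near $\bar x$, with a gradient given by an integral over the unit sphere. Their assumptions are that $g$ is continuously differentiable and convex in its second argument, that $g(\bar x,0)<0$, and that $\nabla_x g$ grows at most polynomially in the second argument for $x$ near $\bar x$. Most of their proof concerns the rays that never leave the set $\{z \mid g(x,z)\le 0\}$. We give a short, self-contained proof of the same theorem in which these rays need no estimate of their own. The radial density is cut off continuously, which makes the integrand locally constant around such rays, and the cutoff is then removed by uniform convergence. The argument also yields the known variants for exponential growth, for bounded sets, and for Student's distribution with a growth exponent below the number of degrees of freedom.

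**Key words.** probabilistic constraints, gradients of probability functions, spherical-radial decomposition, truncation

**AMS subject classifications.** 90C15, 26B10

## 1. Introduction.

When an inequality $g(x,\xi)\le0$ involves both a decision $x\in\mathbb R^n$ and a random vector $\xi\in\mathbb R^m$, it is customary to replace it by the probabilistic constraint

$$\varphi(x):=\mathbb P(g(x,\xi)\le 0)\ge p, \tag{1.1}$$

where $p$ is a prescribed safety level. The monograph [6] gives an account of such models. Methods of nonlinear programming can be applied to (1.1) once $\varphi$ is known to be differentiable and its gradient can be evaluated. General representations of $\nabla\varphi$ by surface and volume integrals are available, e.g., in [10].

In the Gaussian case, integrals over the sphere are particularly convenient. Let $\xi\sim\mathcal N(0,R)$ and $R=LL^T$. Writing a standard Gaussian vector in polar coordinates shows that $\xi$ is distributed as $\eta L\zeta$ with independent $\eta$ and $\zeta$ (see, e.g., [4]). Here $\zeta$ has the uniform law $\mu_\zeta$ on the unit sphere $\mathbb S^{m-1}$, and $\eta$ has the chi-density

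$$\chi(r)=c_m r^{m-1}e^{-r^2/2}\qquad(r\ge 0)$$

with a normalizing constant $c_m$. Hence

$$\varphi(x)=\int_{\mathbb S^{m-1}}\left(\int_{\{r\ge0\,\mid\, g(x,rLv)\le0\}}\chi(r)\,dr\right)d\mu_\zeta(v). \tag{1.2}$$

This identity underlies sampling methods such as that of Deák [2]. The gradient formula obtained by formally differentiating (1.2) appears in [3]. Royset and Polak [8] justified it under an assumption amounting to boundedness of the set $\{z\mid g(x,z)\le0\}$. For smooth $g$ that is convex in $z$ and satisfies $g(\bar x,0)<0$, van Ackooij and Henrion [12, Theorem 3.10] replaced boundedness by a growth condition on $\nabla_xg$. They also showed that differentiability can fail if neither condition is imposed [12, Proposition 2.2].

The difficulty of the unbounded case lies in the *infinite directions*, those $v$ for which the ray $\{rLv\mid r\ge0\}$ never meets the zero set of $g(x,\cdot)$. An arbitrarily small change of $(x,v)$ may make such a direction finite, and the implicit function theorem says nothing about this transition. In [12] it is treated by five successive arguments for the inner integral in (1.2):

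1. the radius at which the ray meets the zero set diverges along approaching sequences (Lemma 3.3);
2. the inner integral is continuous (Corollary 3.4);
3. its gradient tends to zero along such sequences (Lemma 3.7);
4. it is differentiable at infinite directions, by a mean value argument (Corollary 3.8);
5. its gradient is continuous there (Corollary 3.9).

Later work has widened the scope of the theorem. Hantoute, Henrion, and Pérez-Aros [5] admit locally Lipschitzian $g$ and infinite-dimensional decisions, and Contador, Pérez-Aros, and Vilches [1] treat Gaussian mixtures. Both control the infinite directions with tools from variational analysis. A version for general continuous densities is recalled in [13, Theorem 2.4], and Lipschitz continuity of the gradient is studied in [11].

The aim of this note is to prove [12, Theorem 3.10], under its original assumptions, without the five steps above and without generalized derivatives. We use the fact that the inner integral in (1.2) is linear in the density $\chi$. If $\chi$ is replaced by a continuous function with bounded support, then a very long ray and an infinite ray give exactly the same integral, so there is no transition to study. It only remains to approximate $\chi$ by such functions, and the error in the gradient involves finite directions alone.

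Several ingredients are not new. Lemma 2.1 below condenses [12, Lemmas 3.1 and 3.2], and the bound (3.2) is essentially estimate (3.9) of that paper. We prove both again. The description of the superlevel sets of the radius function used in Lemma 2.2 also occurs in [1, Lemma 1], where it serves to prove measurability. Truncation followed by uniform convergence is a classical device for improper integrals, and Ren and Fu [7] outline its use for a different derivative estimator. To our recollection, Royset and Polak also suggest enclosing the set in a large ball as a practical way to meet their boundedness assumption. Our contribution is the observation that a continuous cutoff of the radial density makes the analysis of infinite directions unnecessary.

Section 2 deals with densities of bounded support, section 3 proves the theorem, and section 4 records two further cases. Besides the implicit function theorem, we need only two facts from calculus. In both, $U\subseteq\mathbb R^n$ is open.

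- **(A)** If continuously differentiable functions on $U$ converge uniformly, and their gradients converge uniformly to $H$, then the limit is continuously differentiable with gradient $H$ (apply [9, Theorem 7.17] in each coordinate).
- **(B)** If $e$ and $\nabla_xe$ are continuous on $U\times\mathbb S^{m-1}$, then $x\mapsto\int e(x,v)\,d\mu_\zeta(v)$ is continuously differentiable on $U$ with gradient $\int\nabla_xe(x,v)\,d\mu_\zeta(v)$. This is Leibniz's rule for a compact domain of integration.

## 2. The radius function and radial densities with bounded support.

Throughout the paper, $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuously differentiable and convex in its second argument, $L$ is an $m\times m$ matrix, and $\bar x$ satisfies $g(\bar x,0)<0$. We fix an open ball $U$ around $\bar x$ and some $\delta>0$ such that

$$g(x,0)\le-\delta\qquad\forall x\in U.$$

For $(x,v)\in U\times\mathbb R^m$, let $\rho(x,v)\in(0,\infty]$ be the first positive zero of $r\mapsto g(x,rLv)$, with $\rho(x,v)=\infty$ if there is none. We abbreviate $\rho=\rho(x,v)$ and put

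$$D:=\{(x,v)\in U\times\mathbb R^m\mid\rho(x,v)<\infty\},\qquad F(x):=\{v\in\mathbb S^{m-1}\mid (x,v)\in D\}.$$

**LEMMA 2.1.** *The radius function has the following properties:*

1. *$g(x,rLv)<0$ for $0\le r<\rho$, and $g(x,rLv)>0$ for $r>\rho$.*
2. *The set $D$ is open, and $\rho$ is continuously differentiable on $D$ with*

$$\nabla_x\rho=-\frac{\nabla_xg(x,\rho Lv)}{\langle\nabla_zg(x,\rho Lv),Lv\rangle},\qquad \|\nabla_x\rho\|\le\frac{\rho}{\delta}\,\|\nabla_xg(x,\rho Lv)\|. \tag{2.1}$$

*Proof.* The function $r\mapsto g(x,rLv)$ is negative at $0$, and hence negative before its first zero. If $\rho<\infty$, let $s:=\langle\nabla_zg(x,\rho Lv),Lv\rangle$ be its slope at $\rho$. A convex function lies above its tangents, so

$$g(x,rLv)\ge s\,(r-\rho)\qquad\forall r\ge0.$$

Taking $r=0$ gives $s\ge\delta/\rho>0$. Taking $r>\rho$ then completes statement 1. In particular, a positive zero is unique whenever it exists.

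Since $s\ne0$, the implicit function theorem provides a positive, continuously differentiable solution $r(x',v')$ of $g(x',rLv')=0$ for $(x',v')$ near $(x,v)$. By uniqueness, this solution is $\rho(x',v')$. Implicit differentiation gives the identity in (2.1), and $s\ge\delta/\rho$ gives the inequality. ∎

For a continuous integrable function $f:[0,\infty)\to\mathbb R$, define on $U\times\mathbb R^m$

$$e_f(x,v):=\int_0^{\rho(x,v)}f(r)\,dr,\qquad H_f(x,v):=\begin{cases}f(\rho)\nabla_x\rho&\text{if }(x,v)\in D,\\0&\text{otherwise.}\end{cases}$$

By statement 1 of Lemma 2.1, the representation (1.2) reads

$$\varphi(x)=\int_{\mathbb S^{m-1}}e_\chi(x,v)\,d\mu_\zeta(v)\qquad\forall x\in U. \tag{2.2}$$

We want to show that $\nabla_xe_\chi=H_\chi$. For a function with bounded support in place of $\chi$, this requires no growth condition.

**LEMMA 2.2.** *If $f$ is continuous and vanishes on $[b,\infty)$ for some $b>0$, then $e_f$ is continuously differentiable on $U\times\mathbb R^m$, and $\nabla_xe_f=H_f$.*

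*Proof.* By Lemma 2.1, the two sets

$$D=\{\rho<\infty\}\qquad\text{and}\qquad\{\rho>b\}=\{(x,v)\in U\times\mathbb R^m\mid g(x,bLv)<0\}$$

are open, and they cover $U\times\mathbb R^m$. On the first, the assertion is the chain rule. On the second, $e_f$ is constant and $H_f=0$. ∎

## 3. The gradient formula for Gaussian probabilities under a growth condition.

The following condition is taken from [12, Definition 3.6].

**DEFINITION 3.1.** *The function $g$ satisfies the* polynomial growth condition *at $\bar x$ with exponent $\varkappa>0$ if, for some $C>0$, the inequality $\|\nabla_xg(x,z)\|\le\|z\|^\varkappa$ holds for all $x$ in a neighborhood of $\bar x$ and all $z$ with $\|z\|\ge C$.*

**THEOREM 3.2** (van Ackooij and Henrion [12, Theorem 3.10]). *Let $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuously differentiable and convex in its second argument, and let $\xi\sim\mathcal N(0,R)$ with $R=LL^T$. Suppose that*

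1. *$g(\bar x,0)<0$;*
2. *$g$ satisfies the polynomial growth condition at $\bar x$.*

*Then the function $\varphi$ in (1.1) is continuously differentiable on a neighborhood $U$ of $\bar x$, and for all $x\in U$,*

$$\nabla\varphi(x)=-\int_{F(x)}\frac{\chi(\rho(x,v))}{\langle\nabla_zg(x,\rho(x,v)Lv),Lv\rangle}\,\nabla_xg(x,\rho(x,v)Lv)\,d\mu_\zeta(v). \tag{3.1}$$

*Proof.* Shrink the ball $U$ so that the growth condition holds on it. The continuous function $\|\nabla_xg\|$ is bounded by some $K$ on $U\times\{\|z\|\le C\}$, so $\|\nabla_xg(x,z)\|\le K+\|z\|^\varkappa$ on $U\times\mathbb R^m$. For $x\in U$ and $v\in F(x)$, (2.1) therefore gives

$$\chi(\rho)\|\nabla_x\rho\|\le w(\rho),\qquad\text{where }\ w(r):=\delta^{-1}r\chi(r)\left(K+\|L\|^\varkappa r^\varkappa\right)\to0\ \text{ as } r\to\infty. \tag{3.2}$$

For $k\in\mathbb N$, choose a continuous function $\chi_k$ with $0\le\chi_k\le\chi$ that equals $\chi$ on $[0,k]$ and vanishes on $[k+1,\infty)$. By Lemma 2.2, $e_{\chi_k}$ is continuously differentiable with $\nabla_xe_{\chi_k}=H_{\chi_k}$. The difference $H_\chi-H_{\chi_k}$ vanishes unless $k<\rho<\infty$, in which case it equals $(\chi-\chi_k)(\rho)\nabla_x\rho$. Hence, everywhere on $U\times\mathbb S^{m-1}$,

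$$|e_\chi-e_{\chi_k}|\le\int_k^\infty\chi(r)\,dr,\qquad\|H_\chi-H_{\chi_k}\|\le\sup_{r\ge k}w(r).$$

Both bounds tend to zero as $k\to\infty$. Thus $e_\chi$ and $H_\chi$ are continuous on $U\times\mathbb S^{m-1}$ as uniform limits, and (A), applied for each fixed $v$, gives $\nabla_xe_\chi=H_\chi$. By (2.2) and (B), $\varphi$ is continuously differentiable on $U$ with $\nabla\varphi(x)=\int H_\chi(x,v)\,d\mu_\zeta(v)$. In view of (2.1), this is (3.1). ∎

*Remark* 3.1. For $v\in F(x)$, the number $\rho(x,v)$ is the one denoted by $\rho^{x,v}(x,v)$ in [12], so (3.1) is formula (3.14) there. The proof does not use invertibility of $L$. It also establishes the existence and continuity of $\nabla_xe_\chi$ in every direction, which is the content of [12, Corollaries 3.8 and 3.9].

*Remark* 3.2. It matters that the cutoff is continuous. Intersecting the set $\{z\mid g(x,z)\le0\}$ with a large ellipsoid would replace $\rho$ by $\min\{\rho,k\}$, and the resulting integrand is in general not differentiable where $\rho=k$.

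The form of $\chi$ and the growth condition entered the proof only through (3.2). This leads to the following variant. Its first hypothesis is of the same kind as the one in [13, Definition 2.3], and its second is that of [12, Theorems 3.14 and 4.8].

**THEOREM 3.3.** *Let $g$, $\bar x$, and $U$ be as in section 2. Let $\xi=\eta L\zeta$, where $\zeta$ is uniform on $\mathbb S^{m-1}$, and $\eta\ge0$ is independent of $\zeta$ and has a density $f$ that is continuous on $[0,\infty)$. Suppose that one of the following holds:*

1. *There is a function $M:(0,\infty)\to[0,\infty)$ such that $rf(r)M(r)\to0$ as $r\to\infty$ and $\|\nabla_xg(x,\rho Lv)\|\le M(\rho)$ for all $x\in U$ and $v\in F(x)$.*
2. *$L$ is invertible and $\{z\mid g(\bar x,z)\le0\}$ is bounded.*

*Then $\varphi$ is continuously differentiable near $\bar x$, and (3.1) holds there with $f$ in place of $\chi$. In the second case, $F(x)=\mathbb S^{m-1}$ for $x$ near $\bar x$.*

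*Proof.* Formula (2.2) holds with $f$ in place of $\chi$. In the first case, (2.1) gives (3.2) for $f$ with $w(r):=\delta^{-1}rf(r)M(r)$, and the rest of the preceding proof applies unchanged.

In the second case, there is some $b>0$ with $g(\bar x,bLv)>0$ for all $v\in\mathbb S^{m-1}$. By compactness of the sphere, we may shrink $U$ so that this inequality holds for every $x\in U$ in place of $\bar x$. Then $\rho<b$ on $U\times\mathbb S^{m-1}$. The first hypothesis is thus satisfied with $M$ equal to a sufficiently large constant on $(0,b)$ and to zero on $[b,\infty)$. ∎

## 4. Two further cases.

In this section, $g$ and $\bar x$ are as in section 2. We check the first hypothesis of Theorem 3.3 in two other situations considered in [12]. In both, $U$ is taken small enough for the growth bound to hold on it, and $K$ is as in the proof of Theorem 3.2.

### 4.1. Gaussian distributions and exponential growth.

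The next statement contains [12, Remark 3.3], which is used there for log-normal distributions.

**PROPOSITION 4.1.** *Theorem 3.2 remains valid if its second assumption is replaced by the existence of $\alpha,\beta,C>0$ such that $\|\nabla_xg(x,z)\|\le\alpha e^{\beta\|z\|}$ for all $x$ near $\bar x$ and all $z$ with $\|z\|\ge C$.*

*Proof.* Apply Theorem 3.3 with $f=\chi$ and $M(r)=K+\alpha e^{\beta\|L\|r}$. ∎

### 4.2. Student's distribution.

Let $\xi=\vartheta\sqrt{\nu/u}$, where $\vartheta\sim\mathcal N(0,LL^T)$ and $u\sim\chi^2(\nu)$ are independent. Write $f_{m,\nu}$ for the density of the Fisher–Snedecor distribution with $m$ and $\nu$ degrees of freedom. We recover [12, Theorem 4.7].

**PROPOSITION 4.2.** *If $g$ satisfies the polynomial growth condition at $\bar x$ with exponent $\varkappa<\nu$, then $\varphi$ is continuously differentiable near $\bar x$, and (3.1) holds there with $\chi$ replaced by $f(r)=2m^{-1}r\,f_{m,\nu}(r^2/m)$.*

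*Proof.* Write $\vartheta=\eta L\zeta$ as in section 1. Then $\xi=\tilde\eta L\zeta$, where $\tilde\eta:=\eta\sqrt{\nu/u}$ is independent of $\zeta$. The variable $\tilde\eta^2/m=(\eta^2/m)/(u/\nu)$ has density $f_{m,\nu}$. Hence $\tilde\eta$ has density

$$f(r)=c\,r^{m-1}(r^2+\nu)^{-(m+\nu)/2}$$

for some $c>0$, and this function is continuous on $[0,\infty)$. With $M(r)=K+\|L\|^\varkappa r^\varkappa$, we have $rf(r)M(r)=O(r^{\varkappa-\nu})\to0$, so Theorem 3.3 applies. ∎

## 5. Concluding remarks.

The gradient formula of [12] follows from the tangent inequality for convex functions, the implicit function theorem, and a uniform approximation of the radial density. The growth condition is needed only to make the approximating gradients converge. The argument does rely on the smoothness of $g$. It therefore does not cover the subdifferential formulae of [5], or systems of inequalities, whose radius function is a minimum of several functions and may be nonsmooth at finite directions as well.
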